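# Instance-Optimal Learning of Classifier Chains Without Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—A chain of $M$ classifiers, each with $K$ classification functions, must learn its best configuration from the overall reward. Under monotone contribution, Xu, Tekin and van der Schaar proved a regret of order $MK\Delta^{max}(\Delta^{min})^{-2}\ln n$. Later guarantees either stay at or above the local Lai–Robbins coefficient, or reach the optimal Graves–Lai coefficient through generic centralized methods without polynomial control of the other terms. We give one anytime algorithm that, up to any fixed slack, matches the cost of every exploration allocation that certifies the best chain. Its additive term is polynomial in the problem parameters, the mass of the allocation and the length of a public list that contains it. The coefficient of $\ln n$ can therefore fall below the Lai–Robbins value by any polynomial factor at only polynomial additive cost. In the limit it equals the centralized optimum at every instance with positive gaps. This holds without communication, even when the classifiers observe different reward samples. A lower bound shows that our trade-off between the two terms is necessary up to polynomials.**

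## I. Introduction

Stream mining systems often divide a task among classifiers that run at separate sites. Each classifier chooses one of several classification functions and is told only how well the whole chain performed. There are $K^M$ chains, so efficient learning requires structure.

Xu, Tekin and van der Schaar [1] studied *monotone contribution*, under which a classifier's best function does not depend on the choices of the others. Let $\Delta^{min}$ and $\Delta^{max}$ be the smallest and largest loss caused by replacing a best function. For rewards of unit range, their Theorem 2 bounds the regret with leading term

$$A(K-1)M\Delta^{max}\ln n,\qquad A>2/(\Delta^{min})^{2}. \tag{1}$$

A lower bound on $\Delta^{min}$ is needed to choose $A$.

Call the choices of the other classifiers a *context*. Bound (1) charges each comparison as if it took place in the least informative context. Yet monotone contribution allows it to be made in any context. In a redundant system, two functions may be almost indistinguishable until another classifier is deliberately degraded. To use this, the classifiers must find informative contexts among exponentially many and agree on them without messages.

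We obtain three results.

1. A finite-time bound competes with every allocation that certifies the best chain (Theorem 1). In particular, each comparison can be charged at its price in the best $\theta$-fraction of contexts, with an additive term polynomial in $1/\theta$. In the feedback model of [1], this bound does not involve $\Delta^{min}$, which may even be zero.
2. The same algorithm attains the exact centralized optimum as $n\to\infty$. It does so even when the classifiers see different reward samples and cannot simulate one another (Corollary 1 and Theorem 2).
3. Polynomial growth in $1/\theta$ cannot be avoided, even by a centralized learner (Theorem 3).

These results concern regret. The exponents in our polynomials are large and have not been optimized, and we do not claim computational efficiency.

## II. Related Works

Zimmert and Seldin [2] study the same structure under the name *factored bandits*. Their coefficient of $\ln n$ is $O(\kappa\sum_{m,k}1/\Delta^{min}_{m,k})$, where $\Delta^{min}_{m,k}$ is the worst-context gap of a function and $\kappa\ge1$ measures nonlinearity. Following [11], they point out that poor actions can be informative. They also note that generic optimal algorithms have additive terms exponential in $M$. For rank-one rewards, gaps averaged over contexts appear in [5].

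When $\Delta^{min}>0$, the reward is unimodal on the graph of single-classifier changes. Unimodal algorithms [3], [4] thus attain, for Bernoulli rewards, the Lai–Robbins coefficient $c_{loc}$ of the neighbors of the best chain. The finite-time bound of [3] has a term for every chain.

The optimal coefficient $c^*$ is given by the program of Graves and Lai [6]. Centralized algorithms attain it under various regularity conditions [7]–[10]. With a common reward, every classifier can simulate such an algorithm, so asymptotic optimality in that case alone is not our contribution. Wagenmaker and Foster [10] show that finding an informative action can force a large lower-order term. Theorem 3 establishes this effect within monotone contribution.

For unobserved actions and private reward samples, [12] and [13] treat unstructured rewards by exploring all joint actions. The work [14] analyzes independent gradient learners with a common reward. We know of no earlier algorithm that attains $c^*$ with private samples.

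| | Coefficient of $\ln n$ | Remaining terms |
|---|---|---|
| [1] | $O(MK\Delta^{max}/(\Delta^{min})^2)$ | polynomial |
| [2] | $O(\kappa\sum 1/\Delta^{min}_{m,k})$ | polynomial |
| [3], [4] | $c_{loc}$ | sum over all chains |
| [7]–[10] | $c^*$ | no polynomial bound |
| This paper | cost of any sufficient allocation, down to $c^*$ | polynomial, as in (4) |

TABLE I. COMPARISON OF REGRET GUARANTEES

We borrow the pattern of estimating, verifying and falling back from [9], [11]. Shared random rounding comes from [15], and the dual form of the divergence from [16]. The main new device is a joint test that remains valid when the classifiers disagree about which test they are running (Lemma 2).

## III. System Model

### A. Chains and feedback

Label each classifier's functions by $\mathbb Z_K$, where $K\ge2$. A chain $x\in\mathbb Z_K^M$ has an unknown reward law $\nu_x$ on $[0,1]$ with mean $\mu(x)$. When $x$ is used, each classifier observes a fresh sample from $\nu_x$. We consider two models.

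- *Common feedback*, as in [1]: the $M$ samples are equal.
- *Private feedback*: the $M$ samples have an arbitrary joint law, fixed for each chain.

The classifiers know $M$, $K$, their own indices and the feedback model. At initialization they share a random seed, in place of the agreed schedule of [1]. They exchange no messages and do not observe each other's choices.

### B. Monotone contribution and regret

Write $(k,b)$ for the chain in which a given classifier $m$ uses $k$ in context $b$. We use the following consequence of the assumption in [1].

**Assumption 1.** *There is a chain $a^*$ such that $\partial_{m,k}(b):=\mu(a_m^*,b)-\mu(k,b)\ge0$ for all $m$, all $k\ne a_m^*$ and all $b$.*

For the analysis we shift the labels cyclically so that $a^*=0$. The algorithm does not know the shift. Put $\mu^*=\mu(0)$ and $\Delta(x)=\mu^*-\mu(x)$, and let $|x|$ count the nonzero entries of $x$. If $a(t)$ is the chain used in period $t$, the regret is

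$$R(n)=\mathbb E\sum_{t=1}^n\Delta(a(t)).$$

Let $\Delta^{min}$ and $\Delta^{max}$ be the extreme values of $\partial_{m,k}(b)$. Changing one entry at a time gives $|x|\Delta^{min}\le\Delta(x)\le|x|\Delta^{max}$. Define also

$$\Delta^{avg}=\min_{m,\,k\ne0}\mathbb E_b\,\partial_{m,k}(b)\ \ge\ \Delta^{min},$$

where $b$ is uniform. We assume that some $\delta>0$, unknown to the algorithm, satisfies $\delta\le1-\mu^*$ and

- $\delta\le\Delta^{avg}$ under common feedback;
- $\delta\le\Delta^{min}$ under private feedback.

In both cases $\mu^*\in[\delta,1-\delta]$.

### C. Sufficient allocations

For a law $\rho$ on $[0,1]$ with mean $\bar\rho$, and for $u\in[0,1]$, let

$$\mathcal K(\rho,u)=\sup\Big\{\int\ln g\,d\rho:\ g\text{ affine and positive on }[0,1],\ g(u)\le1\Big\}.$$

For $0<u<1$, the duality of Honda and Takemura [16] states that $\mathcal K(\rho,u)$ is the infimum of $\mathrm{KL}(\rho\|\rho')$ over laws $\rho'$ on $[0,1]$ with mean $u$. For $v\in[0,1]$ and $0<\eta<1$,

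$$\mathcal K(\rho,(1-\eta)u+\eta v)\le\mathcal K(\rho,u)-\ln(1-\eta),\qquad \mathcal K(\rho,u)\ge2(u-\bar\rho)^2. \tag{2}$$

The first inequality follows by replacing $g$ with $(1-\eta)g$. The second is Pinsker's inequality, extended to $u\in\{0,1\}$ by the first.

Let $\mathcal C(y)$ be the set of tables $\lambda:\mathbb Z_K^M\to[0,1]$ with $\lambda(y_m,b)\ge\lambda(k,b)$ for all $m,k,b$. Put $\Lambda=\bigcup_{y\ne0}\mathcal C(y)$.

An *allocation* assigns a finite weight $N(x)\ge0$ to each $x\ne0$. It is *sufficient* if, with $0\cdot\infty=0$,

$$\sum_xN(x)\mathcal K(\nu_x,\lambda(x))\ge1\quad\text{for all }\lambda\in\Lambda\text{ with }\lambda(0)=\mu^*. \tag{3}$$

Its *cost* is $c(N)=\sum_xN(x)\Delta(x)$ and its *mass* is $\|N\|=\sum_xN(x)|x|$. The Graves–Lai coefficient $c^*$ is the infimum of $c(N)$ over sufficient $N$.

## IV. Learning Algorithm

Each classifier keeps an *incumbent* function, initially arbitrary. To *play offset $x$*, classifier $m$ uses its incumbent plus $x_m$ modulo $K$.

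A public *menu* is an infinite sequence of nonzero offsets, with repetitions allowed. It begins with the $M(K-1)$ offsets having $|x|=1$. Let $S_j$ be the set of its first $j$ entries.

### A. Identification subroutine

In each period of $\mathrm{Identify}(z)$, classifier $m$ uses entry $a_m$ of a fresh uniform chain drawn from the seed, and observes a reward $r$. For $k\ne k'$ and integers $h\ge1$, it tracks the product over the periods of this run

$$W_{k,k',h}=\prod\Big(1+2^{-h}r\,\big(\mathbf 1\{a_m=k\}-\mathbf 1\{a_m=k'\}\big)\Big).$$

Function $k$ *beats* $k'$ once $W_{k,k',h}\ge MK2^he^z$ for some $h$. The output is the first function that has beaten all the others.

Under private feedback, a classifier stops when it has an output. Under common feedback, each classifier can compute everyone's statistics, and all continue until all have outputs.

### B. Stages

The algorithm runs in stages $i=1,2,\ldots$, with

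$$j=\lfloor i^{1/50}\rfloor,\qquad\eta=j^{-2},\qquad\varepsilon=j^{-8},\qquad\beta_i=i(i+1)/2.$$

Let $d(\rho,\rho')$ be the largest difference between the distribution functions of $\rho$ and $\rho'$ on the grid $\{0,\varepsilon,\ldots,1\}$. Define $\mathcal K_\eta$ as $\mathcal K$ with the extra restriction $\eta\le g\le\eta^{-2}$. A stage has three phases.

(1) *Survey phase.* In a fixed order, every offset in $S_j\cup\{0\}$ is played $j^{41}$ times. Each classifier computes its empirical distribution functions $\hat F_x$. The seed supplies a uniform $U\in[0,1]$. The classifier's *key* is the integer array

$$\big\lfloor \hat F_x(q)/\varepsilon+U\big\rfloor,\qquad x\in S_j\cup\{0\},\quad q\in\{0,\varepsilon,\ldots,1-\varepsilon\}.$$

Consider the finitely many families of laws on the grid whose probabilities are multiples of $j^{-41}$. The classifier takes the first family $(\rho_x)$, in a fixed order, that has its key. One exists, obtained by rounding its samples up to the grid.

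A *plan* is a map $N:S_j\to\{\eta,2\eta,\ldots\}$ with $\|N\|\le j$ such that

$$\sum_xN(x)\big(\mathcal K_\eta(\rho_x,\lambda(x))-4\eta\big)\ge1\quad\text{for all }\lambda\in\Lambda\text{ with }|\lambda(0)-\bar\rho_0|\le5\varepsilon.$$

The classifier selects a plan $\hat N$ minimizing $\sum_xN(x)(\bar\rho_0-\bar\rho_x)$, with a fixed rule for ties.

(2) *Test phase.* This phase lasts $T=4ij^{16}$ periods. The seed provides a fresh, **independent random stream for every possible key**.

From the stream of its own key, a classifier draws i.i.d. offsets and plays them. Offset $x\in S_j$ has probability $(1+1/j)i\hat N(x)/T$. Offset $0$ has the remaining probability, which is at least $1/2$. The classifier *passes* if:

- every $x\in S_j$ was drawn at least $i\hat N(x)$ times, and $0$ at least $T/4$ times;
- for every $x\in S_j\cup\{0\}$, the empirical law of its rewards at $x$ in this phase is within $d$-distance $2\varepsilon$ of $\rho_x$.

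A classifier with no plan uses its incumbent and does not pass.

(3) *Exploitation phase.* This phase lasts $n_i=\lceil e^{\beta_{i-1}}\rceil$ periods. A classifier becomes *certified in stage $i$* as follows. Nobody is certified in stage $0$.

- (a) If it was certified in stage $i-1$ and has just passed, it is certified at once.
- (b) If it was certified in stage $i-1$ and did not pass, it runs $\mathrm{Identify}(i)$. It is certified if the output equals its incumbent. Under common feedback, all $M$ outputs must equal the respective incumbents.
- (c) In every other case, including a mismatch in (b), it runs $\mathrm{Identify}(\beta_i)$, adopts the output as its incumbent and is certified.

Once certified, it uses its incumbent for the rest of the phase. A run that is unfinished when the phase ends is abandoned. Under common feedback, all classifiers take the same branch at the same time.

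### C. Regret

Throughout, $C$ and the constants in $O(\cdot)$ are universal.

**Theorem 1.** *Fix any menu. For every $L$, every sufficient allocation $N$ supported on $S_L$, every $\alpha\in(0,1]$ and every $n$,*

$$R(n)\le\big(c(N)+\alpha\big)\ln n+\left(\frac{LMK(1+\|N\|)}{\delta\alpha}\right)^{C}. \tag{4}$$

*Under common feedback, if $\delta\le\Delta^{min}$, then also*

$$R(n)\le C\,\frac{MK\Delta^{max}}{\delta^2}\Big(\ln n+\ln^2\frac{MK}{\delta}\Big). \tag{5}$$

*Proof:* See Appendix A. ■

The algorithm is not given $N$, $L$, $\alpha$ or $n$. Bound (5) shows that it retains the order of (1) without knowing the gaps, as long as $1-\mu^*\ge\Delta^{min}$. Bound (4) is the improvement.

To make (4) explicit, draw a *random context* by choosing $s$ uniformly from $\{0,\ldots,M-1\}$ and then a uniform $b$ with $|b|=s$. The *random menu* continues in independent rounds after its initial entries. In each round, for each classifier, it draws a random context $b$ and lists the nonzero offsets $(k,b)$, $k\in\mathbb Z_K$.

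For $k\ne0$, define the *price* of a context by

$$p_{m,k}(b)=\frac{2\Delta(k,b)}{\partial_{m,k}(b)^2},$$

with value $\infty$ when the gap is zero. Let $P_\theta$ be the sum of the $\theta$-quantiles of these prices under a random context:

$$P_\theta=\sum_{m,\,k\ne0}\min\{q:\Pr(p_{m,k}(b)\le q)\ge\theta\}.$$

Finally, let $\ell_{m,k}(s)$ and $\varphi_{m,k}(s)$ be the averages of $\Delta(k,b)$ and $\partial_{m,k}(b)$ over $|b|=s$. Put

$$\bar P=\sum_{m,\,k\ne0}\ \min_{s:\,\varphi_{m,k}(s)>0}\frac{8\ell_{m,k}(s)}{\varphi_{m,k}(s)^2}.$$

**Corollary 1.** *With the random menu, the following hold simultaneously for all $\theta,\alpha\in(0,1]$.*

1. $\limsup_{n\to\infty}R(n)/\ln n\le c^*$.
2. $R(n)\le(P_\theta+\alpha)\ln n+(MKP_\theta/(\theta\delta\alpha))^C$. *Moreover,* $c^*\le P_\theta$.
3. $R(n)\le(\bar P+\alpha)\ln n+(MK\bar P/(\delta\alpha))^C$.
4. *If $\delta\le\Delta^{min}$, then $R(n)\le(c_{loc}+\alpha)\ln n+(MK/(\delta\alpha))^C$, where $c_{loc}=\sum_{|x|=1}\Delta(x)/\mathcal K(\nu_x,\mu^*)$.*

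*Proof:* See Appendix B. ■

## V. An Example and Lower Bounds

### A. A chain with redundancy

Consider a system that tolerates one poor function but not two. Its rewards are Bernoulli with

$$\mu(x)=\tfrac34-\delta|x|-\tfrac14\mathbf 1\{|x|\ge2\},\qquad M\ge2,\quad\delta\le\tfrac1{8M}.$$

Every context with $|b|=1$ has price $2(\frac14+2\delta)/(\frac14+\delta)^2\le8$. Hence $P_{1/M}\le8M(K-1)$. The inequality $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ for the Bernoulli divergence gives the third row of Table II.

| Guarantee | Coefficient of $M(K-1)\ln n$ |
|---|---|
| [1] | at least $1/(2\delta^2)$ |
| [2] | order $1/\delta^2$ |
| Lai–Robbins coefficient $c_{loc}$ | at least $3/(16\delta)$ |
| Corollary 1, with $\theta=1/M$, $\alpha=1$ | at most $9$ |

TABLE II. COEFFICIENTS FOR THE REDUNDANT CHAIN

Our additive term here is $(MK/\delta)^{O(1)}$, in either feedback model.

### B. Lower bounds

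Both bounds apply to centralized learners with common feedback, which is a special case of private feedback. The first is the classical bound of [6], adapted to our class.

**Theorem 2.** *Suppose an algorithm has regret $o(n^a)$ for every $a>0$ on every instance with $\Delta^{min}>0$ and $\mu^*<1$. Then $\liminf_n R(n)/\ln n\ge c^*$ on every such instance.*

*Proof:* See Appendix C. ■

**Theorem 3.** *Let $K=2$, $M\ge3$ and $0<\delta\le1/(8M)$. Let $\theta=1/(2MW)$ for an integer $W$ with*

$$\delta^{-3}\le W\le\binom{M-1}{\lfloor(M-1)/2\rfloor}.$$

*Suppose an algorithm satisfies $R(n)\le AP_\theta\ln n+B$ for all $n$ on all Bernoulli instances with $\Delta^{min}\ge\delta$ and $\mu^*\le4/5$. If $0\le A\le10^{-5}/(M\delta)$, then*

$$B>\frac{\delta}{40M\theta}.$$

*Proof:* See Appendix D. ■

Take the largest $W$ and let $1/\delta$ be a sufficiently large polynomial in $M$. Since $c^*\le P_\theta$, approximating $c^*$ on all instances, even within a factor polynomial in $M$, requires an additive term $2^M/\mathrm{poly}(M)$. The exponential terms noted in [2] are therefore unavoidable for that goal.

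## VI. Conclusion

Under monotone contribution, a comparison can be made in whichever context is cheapest. We have shown that classifiers can find and use such contexts without communication or common reward samples. They reach the centralized optimum in the limit, and the additive cost of using rare contexts is polynomial in their rarity. It remains open to obtain the sharp exponent of that cost and a computationally efficient implementation.

## Appendix A: Proof of Theorem 1

Put $H=32K/\delta^2+M^2$ and $z_0=\ln(16M^2K^2/\delta)$.

**Lemma 1.** *Given the past, a classifier running $\mathrm{Identify}(z)$ outputs a wrong function with probability at most $e^{-z}/M$. The duration $\tau$ satisfies $\Pr(\tau>t)\le e^{z+z_0-t/H}$ for integers $t\ge0$, and $\mathbb E\tau\le2H(z+z_0)$.*

*Proof:* Given the past, $a_m$ is independent of the other classifiers' current choices. By Assumption 1, each $W_{k,0,h}$ is a nonnegative supermartingale. A wrong output must have beaten $0$. Ville's maximal inequality, summed over $k$ and $h$, gives the first claim.

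For $k\ne0$, let $Y=r(\mathbf 1\{a_m=0\}-\mathbf 1\{a_m=k\})$. While the run lasts, its conditional moments satisfy $\mathbb EY\ge\delta/K$ and $\mathbb EY^2\le2/K$. Under common feedback, the first bound uses the fact that the context is uniform.

Choose $h$ with $u=2^{-h}\in(\delta/16,\delta/8]$. Since $1/(1+v)\le1-v+2v^2$ for $v\ge-1/2$,

$$\mathbb E(1+uY)^{-1}\le1-u\delta/K+4u^2/K\le e^{-1/H}.$$

Apply Markov's inequality to $1/W_{0,k,h}$. The probability that the run reaches period $t$ and $0$ has still not beaten $k$ after it is at most $(16MK/\delta)e^{z-t/H}$. A union bound over $m,k$ gives the tail bound. Summing the tail gives the mean. ■

Rounding a reward up to the grid moves it by at most $\varepsilon$. Hence, for Lipschitz $f$,

$$\Big|\int f\,d\rho-\int f\,d\rho'\Big|\le\mathrm{Lip}(f)\,\big(d(\rho,\rho')+2\varepsilon\big). \tag{6}$$

For every $g$ allowed in $\mathcal K_\eta$ we have $\mathrm{Lip}(\ln g)\le\eta^{-3}$. Note that $\eta^{-3}\varepsilon=\eta$.

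**Lemma 2.** *Condition on the history before the test of stage $i$. If some incumbent is wrong, then any given classifier passes with probability at most $e^{-i}$, whatever keys the others hold.*

*Proof:* Let $a\ne0$ be the chain of incumbents. Assume the given classifier has a plan, and let $G$ be the set of classifiers that share its key. They all draw the same offsets $X_t$. The offsets $Z_t$ played outside $G$ are constant or come from other streams. They are therefore i.i.d. over $t$ and independent of $(X_t)$. Define

$$\lambda(x)=\mathbb E\,\mu\big(a+(x_G,Z_1)\big).$$

Given $(X_t)$, the classifier's rewards are independent with means $\lambda(X_t)$.

For $m\in G$, the entry $-a_m$ is best in every context of $\lambda$, because averaging preserves Assumption 1. For $m\notin G$, the table does not depend on $x_m$. Thus $\lambda\in\mathcal C(-a)\subseteq\Lambda$.

Condition on a sequence $(X_t)$ that meets the count requirements. Suppose first that $|\lambda(0)-\bar\rho_0|>5\varepsilon$. By (6), passing puts the sample mean at $0$ within $4\varepsilon$ of $\bar\rho_0$. This is a deviation of at least $\varepsilon$ in a fixed direction, from at least $i/\varepsilon^2$ samples. By Hoeffding's inequality it has probability at most $e^{-2i}$.

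Otherwise the plan's constraint applies to $\lambda$. For $x\in S_j$, let $g_x$ attain $\mathcal K_\eta(\rho_x,\lambda(x))$ if that value exceeds $4\eta$. In all other cases, including $x=0$, let $g_x\equiv1$. Since $g_x$ is affine and $g_x(\lambda(x))\le1$, we have $\mathbb E\prod_tg_{X_t}(r_t)\le1$. By (6), passing implies

$$\sum_t\ln g_{X_t}(r_t)\ge i\sum_x\hat N(x)\big(\mathcal K_\eta(\rho_x,\lambda(x))-4\eta\big)_+\ge i.$$

Markov's inequality completes the proof. ■

**Lemma 3.** *Let $N$ be sufficient and supported on $S_L$. Suppose all incumbents are correct at the start of stage $i$, and*

$$j\ge j_0:=\max\{11,\ L,\ M,\ 2\|N\|+1,\ \sqrt{2/\delta}\}.$$

*Then all classifiers pass with probability $1-O(j^{-3})$. The expected regret of the test phase is at most $i\,[c(N)+O((1+c(N))/j)]$.*

*Proof:* *Agreement.* A key has at most $2j^9$ entries. By Hoeffding's inequality, all classifiers estimate all the corresponding values $F_x(q)$ within $j^{-20}$, except with probability at most $4Mj^9e^{-2j}$. Except with probability $4j^{-3}$, none of the numbers $F_x(q)/\varepsilon+U$ lies within $j^{-12}$ of an integer.

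Let $\mathcal G$ be the event that neither exception occurs. Then $\Pr(\mathcal G^c)=O(j^{-3})$. On $\mathcal G$, every key equals the key of the true laws. All classifiers then hold the same $(\rho_x)$, and $d(\rho_x,\nu_x)\le\varepsilon$.

*A cheap plan exists on $\mathcal G$.* Let $\lambda\in\Lambda$ satisfy $|\lambda(0)-\bar\rho_0|\le5\varepsilon$. By (6), $|\lambda(0)-\mu^*|\le8\varepsilon$. Choose a constant $v$ so that $\lambda'=(1-\eta)\lambda+\eta v$ has $\lambda'(0)=\mu^*$. Then $|v-\mu^*|\le8\eta^3\le\eta$. Since $2\eta\le\delta$, we get $v\in[\eta,1-\eta]$. Thus $\lambda'\in\Lambda$, with values in $[\eta^2,1-\eta^2]$.

Any positive affine $g$ with $g(\lambda'(x))\le1$ satisfies $g\le\eta^{-2}$ and $(1-\eta)g(\lambda(x))\le1$. So $(1-\eta)^2g+\eta$ is allowed in $\mathcal K_\eta(\cdot,\lambda(x))$. Using $2\ln(1-\eta)\ge-4\eta$ and (6),

$$\mathcal K_\eta(\rho_x,\lambda(x))\ge\mathcal K(\nu_x,\lambda'(x))-7\eta.$$

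For $x\in S_j$, let $N'(x)$ be the least positive multiple of $\eta$ that is at least $(1+11/j)N(x)$. Then $\|N'\|\le2\|N\|+M/j\le j$. By (3),

$$\sum_xN'(x)\big(\mathcal K_\eta(\rho_x,\lambda(x))-4\eta\big)\ge1+11/j-11\eta j=1.$$

Hence $N'$ is a plan. Each estimated loss $\bar\rho_0-\bar\rho_x$ is within $6\varepsilon$ of $\Delta(x)$, so

$$c(\hat N)\le c(N')+12\varepsilon j\le(1+11/j)c(N)+2/j.$$

*Passing on $\mathcal G$.* Every required count is at least $i\eta\ge j^{48}$. Its expectation exceeds the requirement by a factor of at least $1+1/j$. By Chebyshev's inequality, all counts are met except with probability $O(j^{-45})$. Given this, Hoeffding's inequality puts all empirical laws within $d$-distance $\varepsilon$ of the true laws, except with probability at most $4Mj^9e^{-2j^{32}}$. Then everyone passes.

*Cost.* On $\mathcal G$, the expected regret of the test is $(1+1/j)i\,c(\hat N)$. On $\mathcal G^c$, each classifier leaves its incumbent at most $2ij$ times in expectation. This contributes $O(j^{-3})\cdot2ijM=O(i/j)$. ■

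*Proof of Theorem 1:* The regret of a period is at most $\Delta^{max}\le1$ times the number of classifiers using wrong functions.

*Wrong certification.* Let $w_i$ be the probability that a given classifier is certified in stage $i$ with a wrong function. Lemmas 1 and 2 give

$$w_i\le2e^{-i}w_{i-1}+e^{-\beta_i},\qquad w_0=0.$$

By induction, $w_i\le(2^i-1)e^{-\beta_i}$. Hence $\sum_in_iw_i\le2\sum_i(2/e)^i=O(1)$, and exploitation after certification costs $O(M\Delta^{max})$ in total. It remains to count surveys, tests and identification runs. The survey and test of stage $i$ together last at most $6i^2$ periods.

*Initial stages.* Let $i_0$ be the least index such that $n_i\ge4H(2\beta_i+z_0)$ for all $i\ge i_0$. Since $\ln H=O(z_0)$, minimality gives $\beta_{i_0}=O(z_0)$ and $n_{i_0-1}=O(Hz_0)$. The stages before $i_0$ therefore last $O(Hz_0)$ periods in total. Applying Lemma 1 to stage $i_0$, the stages up to $i_0$ cost $O(M\Delta^{max}Hz_0)$.

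*Exceptional later stages.* For $i\ge i_0$, Lemma 1 shows that each of the two possible runs needs more than $\lfloor n_i/2\rfloor$ periods with probability at most $e^{-\beta_i}$. Let $E_i$ be the event that everyone was certified with the correct function in stage $i-1$. For $i>i_0$ we have $M^2\le H\le e^{\beta_{i-1}}$, so

$$\Pr(E_i^c)\le M(2^{i-1}+2)e^{-\beta_{i-1}}\le2^ie^{-\beta_{i-1}/2}.$$

Given the past, the survey, test and runs of a stage cost $O(M\Delta^{max}H(\beta_i+z_0))$. On $E_i$, a classifier reaches step (c) with probability at most $e^{-i}$. Summing over $i>i_0$, the events $E_i^c$ and the runs in step (c) cost $O(M\Delta^{max}Hz_0)$.

*Regular stages.* Let period $n$ lie in stage $I$. Let $V_i$ be the expected cost, given $E_i$, of the survey, the test and step (b). We have shown that

$$R(n)\le O(M\Delta^{max}Hz_0)+\sum_{i_0<i\le I}V_i. \tag{7}$$

For $I\ge2$ we have $n>n_{I-1}\ge e^{\beta_{I-2}}$. Therefore

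$$I\le2+\sqrt{2\ln n},\qquad\beta_I\le\ln n+2I. \tag{8}$$

A survey lasts at most $2j^{42}\le2i/j$ periods. For $j\ge j_0$, Lemmas 1 and 3 give

$$V_i\le i\Big[c(N)+O\Big(\frac{c(N)+MHz_0}{j}\Big)\Big].$$

Thus $V_i\le i(c(N)+\alpha/2)$ once $j\ge j_1$, for an integer $j_1=O(j_0+(c(N)+MHz_0)/\alpha)$. The earlier stages have $i<j_1^{50}$ and $V_i\le6i^2+2MH(i+z_0)$. Since $c(N)\le\|N\|$, their total is polynomial in the quantities in (4). By (8), the remaining stages cost at most

$$(c(N)+\alpha/2)\beta_I\le(c(N)+\alpha)\ln n+O\big((1+c(N))^2/\alpha\big).$$

This proves (4).

For (5), take $N(x)=1/(2\Delta(x)^2)$ for $|x|=1$, and zero elsewhere. Every $\lambda\in\Lambda$ has $\lambda(x)\ge\lambda(0)$ at some such $x$, so $N$ is sufficient by (2). Here $j_0=O(MK/\delta^2)$ and $1+c(N)=O(MK\Delta^{max}/\delta^2)$. Also $H=O(K/\delta^2)$, because $M\Delta^{min}\le1$.

Under common feedback the keys always agree. For $j<j_0$, the test therefore costs at most $2ij_0\Delta^{max}$. For $j\ge j_0$, it costs $O(i(1+c(N)))$ by Lemma 3. Adding the survey and step (b),

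$$V_i=O\big(MK\Delta^{max}\delta^{-2}(i+z_0)\big).$$

Now (7), (8) and $Iz_0\le I^2+z_0^2$ give (5). ■

## Appendix B: Proof of Corollary 1

We apply (4) conditionally on the menu and then take expectations.

1) Each nonzero offset has positive probability of being listed in each round. The first $L$ for which $S_L$ contains all of them has finite moments of every order. Hence $\limsup R(n)/\ln n\le c(N)+\alpha$ for every sufficient $N$ and every $\alpha$.

2) Assume $P_\theta<\infty$. For each $m$ and $k\ne0$, take the first context $b$ drawn for $m$ whose price is at most the $\theta$-quantile. Add weight $\partial_{m,k}(b)^{-2}$ to both $(k,b)$ and $(0,b)$, omitting the zero offset. The resulting allocation has $c(N)\le P_\theta$.

To check sufficiency, let $\lambda\in\mathcal C(y)$ with $\lambda(0)=\mu^*$ and $y_m=k\ne0$. Then $\lambda(k,b)\ge\lambda(0,b)$. The errors $e_1=\lambda(k,b)-\mu(k,b)$ and $e_0=\mu(0,b)-\lambda(0,b)$ therefore sum to at least $\partial_{m,k}(b)$. So $2e_0^2+2e_1^2\ge\partial_{m,k}(b)^2$. If $(0,b)$ is the zero offset, then $e_0=0$. Now (2) gives (3).

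Since $\Delta(k,b)\ge\partial_{m,k}(b)$, we have $1/\partial_{m,k}(b)\le p_{m,k}(b)/2$. Hence $\|N\|\le MP_\theta^2$. A round lists at most $MK$ offsets, and each required context arrives after a geometric number of rounds with mean at most $1/\theta$. Thus $\mathbb EL^C\le(MK/\theta)^{O(1)}$, and the claim follows from (4).

3) Fix $m,k$ and the minimizing $s$. Write $q=8\ell/\varphi^2$, dropping the indices. Where the price exceeds $q$, the gap is at most $\sqrt{2\Delta(k,b)/q}$. By Jensen's inequality, these contexts contribute at most $\sqrt{2\ell/q}=\varphi/2$ to $\varphi$.

Gaps are at most $1$, so at least a fraction $\varphi/2$ of the contexts with $|b|=s$ have price at most $q$. Since $\ell\ge\varphi$, we have $\varphi\ge8/q\ge8/\bar P$. Hence $P_\theta\le\bar P$ for $\theta=4/(M\bar P)$, and part 2 applies.

4) Take $N(x)=1/\mathcal K(\nu_x,\mu^*)$ for $|x|=1$. Every $\lambda$ in (3) has $\lambda(x)\ge\mu^*$ at some such $x$, and $\mathcal K(\nu_x,u)$ is nondecreasing for $u\ge\mu(x)$. So $N$ is sufficient. Its cost is $c_{loc}$, and (2) gives $\|N\|\le MK/\delta^2$. ■

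## Appendix C: Proof of Theorem 2

Let $T_x(n)$ count the uses of chain $x$. We use the standard change-of-measure inequality [17], [18]. If an algorithm has regret $o(n^a)$ for all $a>0$ on two instances $\nu,\nu'$ with different unique best chains, then

$$\liminf_n\frac1{\ln n}\sum_x\mathbb E_\nu T_x(n)\,\mathrm{KL}(\nu_x\|\nu'_x)\ge1.$$

Assume $\liminf R(n)/\ln n$ is finite. All $x\ne0$ have $\Delta(x)>0$. We may thus pass to a subsequence attaining the liminf along which $\mathbb ET_x(n)/\ln n\to N(x)<\infty$ for all $x\ne0$. The liminf equals $c(N)$, so it suffices to verify (3).

Let $\lambda\in\mathcal C(y)$ with $y\ne0$ and $\lambda(0)=\mu^*$. For small $\sigma>0$, the table $\lambda^\circ(x)=\mu^*+\sigma(|y|-|x-y|)$ takes values in $(0,1)$. For $0<\eta<1$, put $\lambda'=(1-\eta)\lambda+\eta\lambda^\circ$. This table has best chain $y$, positive gaps, values in $(0,1)$ and $\lambda'(0)=\mu^*$.

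Set $\nu'_0=\nu_0$. For $x\ne0$, duality and (2) provide $\nu'_x$ with mean $\lambda'(x)$ and finite divergence

$$\mathrm{KL}(\nu_x\|\nu'_x)\le\mathcal K(\nu_x,\lambda(x))-\ln(1-\eta)+\eta.$$

Apply the change-of-measure inequality and let $\eta\to0$. This gives (3). ■

## Appendix D: Proof of Theorem 3

Write a chain as $(v,y)\in\{0,1\}\times\{0,1\}^{M-1}$, and put $s=\lfloor(M-1)/2\rfloor$. Partition $\{y:|y|=s\}$ into $W$ groups whose sizes differ by at most one. For a group $G$, or for $G=\emptyset$, define

$$\mu_G(v,y)=\tfrac34-\delta(v+|y|)-\tfrac14\mathbf 1\{|y|>s,\ \text{or }v=1\text{ and }y\in G\}.$$

The indicator is nondecreasing in every coordinate. So the best chain is $0$, all gaps are at least $\delta$, and all losses are at most $1/2$.

For a group $G$, the first classifier has gap at least $1/4$ in the contexts $y\in G$. These have probability at least $\theta$. Every other classifier has gap at least $1/4$ in contexts with $v=0$ and exactly $s$ ones, which have probability at least $1/(2M)$. Hence $P_\theta(\mu_G)\le16M$.

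Also let $\mu'=\mu_\emptyset+2\delta v$. Its best chain is $(1,0,\ldots,0)$, its gaps are at least $\delta$, and its means lie in $[3/8,4/5]$. The context in which all other classifiers are correct has probability $1/M$. Thus $P_\theta(\mu')\le2M/\delta$.

Suppose that $B\le\delta/(40M\theta)=W\delta/20$. Put

$$Q=\lfloor W/2\rfloor,\qquad n=\lceil e^{100W\delta^2}\rceil.$$

Then $2400\le100/\delta\le\ln n\le101W\delta^2$ and $W\le(\ln n)^3$. Let $E$ be the event that fewer than $Q$ of the first $n$ periods use $v=1$.

Under $\mu'$, the assumed guarantee gives $R(n)\le W$. On $E$ the total loss is at least $\delta n/2$. Therefore

$$\Pr{}_{\mu'}(E)\le\frac{2W}{\delta n}\le n^{-1/2}.$$

Stop the process at the $Q$-th use of $v=1$ or at time $n$, whichever comes first. The stopped history determines $E$. The tables $\mu_\emptyset$ and $\mu'$ agree where $v=0$. So the divergence between the laws of this history under $\mu_\emptyset$ and $\mu'$ is at most $25\delta^2Q\le(\ln n)/8$.

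If $\Pr_{\mu_\emptyset}(E)\ge1/2$, data processing would make this divergence at least $(\ln n)/4-\ln2$, which is larger. Hence $\Pr_{\mu_\emptyset}(E)<1/2$.

Now choose $G$ uniformly among the groups, independently of the run on $\mu_\emptyset$. The first $Q$ uses of $v=1$ in that run touch at most $W/2$ groups. The runs on $\mu_\emptyset$ and $\mu_G$ can be coupled to agree until a chain $(1,y)$ with $y\in G$ is used. So, with probability at least $1/4$, the run on $\mu_G$ uses $v=1$ at least $Q$ times by period $n$.

For some group $G$, it follows that $R(n)\ge Q\delta/4\ge W\delta/9$. The assumed guarantee gives instead

$$R(n)\le16MA\cdot101W\delta^2+W\delta/20<W\delta/9,$$

a contradiction. ■
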